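\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\SVM}{S$^3$VM}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\title{Globally Optimal Semi-Supervised SVM\\ in Polynomial Time at Fixed Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-supervised support vector machine (\SVM) has a non-convex objective. Its scalable solvers only seek stationary points, and its exact solvers take exponential time. We show that, for every fixed value of the regularization parameters, kernel \SVM{} can be solved to global optimality in polynomial time, for all data sets and in every dimension. This holds for squared hinge losses with any bounded kernel that includes a bias term, and for hinge losses with the Laplacian kernel on bounded data or with a bias term. The reason is that optimality forces low-density separation: at a global minimizer, only an $O(\delta)$ fraction of the unlabeled data has a decision value in $[-\delta,\delta]$. For squared hinge losses we obtain the running time $n^{\tilde O(\Lambda)}$, where $n$ is the number of unlabeled points and $\Lambda$ is one plus the total weight of the losses. Under the exponential time hypothesis, this exponent is optimal up to logarithmic factors. We also show that, for Lipschitz losses, triply stochastic gradient descent with noisy pseudo-labels approaches a global minimizer with inverse polynomial probability. Restarting it gives an $\epsilon$-optimal solution in time polynomial in $1/\epsilon$ and independent of $n$. Finally, the kernel matters: with hinge losses and the Gaussian kernel, the problem is NP-hard even for fixed parameters and bounded data.
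\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Reference} & \textbf{Guarantee} & \textbf{Complexity}\\
\midrule
Triply stochastic gradients & \cite{geng} & $\epsilon$-stationary, if smooth & $\mathrm{poly}(1/\epsilon)$\\
Branch and bound & \cite{bb,piccialli} & global optimum & $2^{O(n)}$\\
Halfspace enumeration & \cite{karnin} & global optimum & $n^{O(\dim\cH)}$\\
Random hyperplanes & \cite{karnin} & global optimum, hard margin $\theta$ & $n^{O(1/\theta^2)}$\\
Random initialization & \cite{zhang} & $\epsilon$-optimal & $\exp(\tilde O(1/\epsilon^2))$\\
\midrule
Repeated halving & Theorem \ref{thm:exact} & global optimum & $n^{\tilde O(D)}$\\
Noisy triply stochastic gradients & Theorem \ref{thm:tsg} & $\epsilon$-optimal & $(D/\epsilon)^{O(D^2)}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for \SVM{} and closely related problems at fixed regularization, omitting polynomial factors in the input size. Here $\cH$ is the feature space. The constant $D$, given by Theorem \ref{thm:density}, depends on neither the unlabeled data nor the dimension.}
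\label{tab:compare}
\end{table}

Semi-supervised learning aims to turn cheap unlabeled data into a better classifier. The semi-supervised support vector machine (\SVM) \cite{bennett,joachims} looks for a decision function that fits the labels and keeps the unlabeled points away from its zero set. The second requirement makes training non-convex. This matters in practice: Chapelle et al.\ \cite{bb} computed global minimizers on small data sets and found that they generalize well where local solvers fail.

Existing solvers offer either speed or global optimality (Table \ref{tab:compare}). Geng et al.\ \cite{geng} brought kernel \SVM{} to a million points with triply stochastic gradients (TSG), but their guarantee concerns stationarity. The exact solver of Piccialli et al.\ \cite{piccialli} handles a few hundred points. Two obstacles prevent known techniques from giving both. \textbf{1) Unbounded dimension:} a kernel can realize all $2^n$ labelings of the unlabeled points, so enumerating halfspaces saves nothing. \textbf{2) No margin:} the soft-margin optimum can pass within distance about $1/n$ of a point, so algorithms that rely on a margin or on a small sample need exponential time.

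We overcome both obstacles for the formulation of \cite{geng}, in which the losses are averaged and their weights $C,C^*$ are constants. Our starting point is a stability argument. Suppose that a mass $p$ of unlabeled data has decision values in $[-\delta,\delta]$. Shift these values by $2\delta$, upwards or downwards at random. The concave kink of the loss yields an expected gain of order $p\delta$, while the rest of the objective pays $O(\delta^2)$. At a global minimizer, therefore, $p=O(\delta)$.

This makes the problem self-similar. Once the minimizer is known to accuracy $\delta$, only a mass $O(\delta)$ of labels is undecided. A constant number of guessed bits then suffices to halve $\delta$, and after $O(\log n)$ halvings every label is known.

\noindent\textbf{Novelties.} Write $\Lambda=1+C+C^*$.
\begin{enumerate}
\item We prove that global minimizers have low density near the decision boundary, with no distributional assumption (Theorem \ref{thm:density}).
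\item We give an exact algorithm that is polynomial for every fixed $\Lambda$ (Theorem \ref{thm:exact}). To our knowledge it is the first for soft-margin kernel \SVM. For squared hinge losses its exponent is $\tilde O(\Lambda)$, which is nearly optimal (Theorem \ref{thm:eth}).
\item We prove a global guarantee for a noisy version of TSG (Theorem \ref{thm:tsg}). It reduces the cost of an $\epsilon$-optimal solution from exponential to polynomial in $1/\epsilon$.
\item We separate two standard kernels. With hinge losses, bounded data and fixed parameters, Laplacian \SVM{} is polynomial and Gaussian \SVM{} is NP-hard (Theorem \ref{thm:gauss}).
\end{enumerate}
These results concern worst-case complexity. The exponents are large, and we do not claim a practical solver.

\section{Related Works}

\paragraph{\SVM{} Methods.}
Local methods include label switching \cite{joachims}, gradient descent \cite{zien} and the concave-convex procedure \cite{collobert}. TSG \cite{geng} builds on doubly stochastic gradients \cite{dai} and random features \cite{rahimi}. Exact methods use integer programming \cite{bennett}, branch and bound \cite{bb}, or semidefinite branch and cut \cite{piccialli}. None of them has a polynomial bound.

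\paragraph{Complexity of Non-Convex Learning.}
Karnin et al.\ \cite{karnin} solve the unsupervised hard-margin problem in time $n^{O(1/\theta^2)}$ when every point has margin $\theta$. Zhang et al.\ \cite{zhang} minimize any Lipschitz loss of a bounded linear predictor to accuracy $\epsilon$ in time exponential in $\epsilon^{-2}\log(1/\epsilon)$. They also show that polynomial dependence on $1/\epsilon$ is impossible in that generality unless $\mathrm{RP}=\mathrm{NP}$. Maximizing the Euclidean norm over a zonotope was recently shown to be W[1]-hard in the dimension \cite{das,dewa}. Our Theorem \ref{thm:eth} has the same architecture as the reduction of Das et al.\ \cite{das}, with one plane per clique vertex and a four-dimensional gadget per pair. We must in addition control the bias and the regularization.

\paragraph{Sources of the Techniques.}
The principle that stability limits the number of small local fields comes from the physics of Coulomb and spin glasses \cite{efros,muller}. The resulting bound resembles the margin condition of \cite{mammen}, which is there an assumption on the data. Guessing the component of a solution in a leading eigenspace is known as subspace enumeration; see \cite{abs}. The relative entropy inequality used for Theorem \ref{thm:tsg} is standard.

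\section{Preliminaries}

\subsection{\SVM{} Optimization Formulation}
Let $k$ be a continuous positive semidefinite kernel on $\cX\subseteq\mathbb R^d$ with $k(x,x)\le1$. Let $\cH$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and write $k_x=k(x,\cdot)$. Thus $|f(x)|\le\|f\|$. We are given labeled points $(x_j,y_j)$, $1\le j\le n^l$, and a distribution $P$ of unlabeled points. The objective of \cite{geng} is
\begin{equation}\label{eq:R}
R(f)=R^l(f)+\int u(f(x))\,d\nu(x),\qquad
R^l(f)=\frac12\|f\|^2+\frac{C}{n^l}\sum_j\psi(y_jf(x_j)),\qquad \nu=C^*P .
\end{equation}
The classical problem has $P$ uniform on $n$ points. The labeled loss $\psi\ge0$ is convex with $\psi(0)\le1$. The \emph{hinge} is $\psi(r)=(1-r)_+$. We call $\psi$ \emph{smooth} if $\psi'$ is $1$-Lipschitz, as for the squared hinge $\frac12(1-r)_+^2$ and the logistic loss. The unlabeled loss $u$ is one of the two in Table \ref{tab:loss}.

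\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Name & $u(r)$ & $v(r)=u(r)+|r|$\\
\midrule
Symmetric hinge (SHG) & $(1-|r|)_+$ & $\max\{1,|r|\}$\\
Squared symmetric hinge (SSHG) & $\frac12(1-|r|)_+^2$ & $\frac12(1+r^2)$ if $|r|\le1$, and $|r|$ otherwise\\
\bottomrule
\end{tabular}
\caption{The unlabeled losses. In both cases $v$ is convex and $1$-Lipschitz.}
\label{tab:loss}
\end{table}

Since $R$ is coercive and weakly lower semicontinuous, it attains its minimum $R^*$. For a labeling $s:\cX\to[-1,1]$ and for $\mu\in\cH$, define
\[
G(f)=R^l(f)+\int v(f)\,d\nu,\qquad \mu_s=\int s(x)k_x\,d\nu(x),\qquad
\Phi(\mu)=\arg\min_f\{G(f)-\ip{\mu}{f}\}.
\]
Computing $\Phi$ is a convex SVM problem. The map $\Phi$ is $1$-Lipschitz because $G$ is $1$-strongly convex.

We have $R(f)=G(f)-\int|f|\,d\nu\le G(f)-\ip{\mu_s}{f}$, with equality for $s=\sgn f$. (We set $\sgn0=1$.) Hence every global minimizer $f^*$, with labeling $s^*=\sgn f^*$, satisfies
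\begin{equation}\label{eq:fixed}
f^*=\Phi(\mu_{s^*}).
\end{equation}
Subgradients of a convex Lipschitz integral functional are integrals of pointwise subgradients \cite{rockafellar}. So \eqref{eq:fixed} gives
\begin{equation}\label{eq:kkt}
f^*=-\frac{C}{n^l}\sum_j\lambda_jk_{x_j}+\int(s^*(x)-v^*(x))k_x\,d\nu(x),
\end{equation}
where $\lambda_j\in y_j\partial\psi(y_jf^*(x_j))$, $v^*(x)\in\partial v(f^*(x))$ and $|s^*-v^*|\le1$. In particular, $R^l$ has a subgradient of norm at most $C^*$ at $f^*$. The supervised solution $f^l=\arg\min R^l$ therefore satisfies
\begin{equation}\label{eq:near}
\|f^*-f^l\|\le C^*.
\end{equation}

\begin{definition}
A function $f$ has \emph{$D$-low density} if $\nu\{x:|f(x)|\le\delta\}\le D\delta$ for all $\delta>0$.
\end{definition}

\subsection{Random Feature Approximation}
For the stochastic algorithm we use a representation $k(x,x')=\E_\omega[\phi_\omega(x)\phi_\omega(x')]$. At step $t$ we draw $m$ fresh features and let $\hat k_t(x,x')$ be the average of $\phi_\omega(x)\phi_\omega(x')$ over them. For the Gaussian and Laplacian kernels one can take Fourier features, which are bounded by $\sqrt2$ \cite{rahimi}.

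\section{Globally Optimal \SVM}
Both of our algorithms take a number $D\ge\max\{2,\Lambda\}$ as input. Theorem \ref{thm:density} will supply its value.

\subsection{Repeated Halving}
Let $P$ be uniform on a set $\mathcal U$ of $n$ points, counted with multiplicity. Suppose that $\|g-f^*\|\le\delta$. Then only points with $|g(x)|\le\delta$ have unknown labels. Their covariance operator has trace $O(D\delta)$, so it has few large eigenvalues. Algorithm \ref{alg:halve} guesses the error along the corresponding eigenvectors, labels more points, and repeats on those that remain. It has one output for each sequence of guesses, and we will show that one output is within $\delta/2$ of $f^*$.

\begin{algorithm}[h]
\caption{\textbf{Halve}$(g,\delta)$}
\label{alg:halve}
\begin{algorithmic}[1]
\STATE Set $J=\lceil\log_4D\rceil$, $\tau=1/(100J)$ and $\delta_j=2^{-j}\delta$.
\STATE Set $U_0=\{x\in\mathcal U:|g(x)|\le\delta\}$. Set $s=\sgn g$ outside $U_0$ and $s=0$ on $U_0$.
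\FOR{$j=0,\dots,J$}
\STATE If $\nu(U_j)>4D\delta_j$, discard this branch.
\STATE Let $V_j$ be the span of the eigenvectors of $\int_{U_j}k_x\otimes k_x\,d\nu$ with eigenvalue above $\tau\delta_j$.
\STATE Branch over $z_j$ in a $\tau\delta$-net of the ball of radius $8D\delta$ in $V_j$.
\IF{$j<J$}
\STATE Branch over $d_j$ in a $(\delta_j/4)$-net of the ball of radius $\delta$ in $V_j$.
\STATE Set $U_{j+1}=\{x\in U_j:|g(x)+d_j(x)|\le\delta_{j+1}\}$, and $s=\sgn(g+d_j)$ on $U_j\setminus U_{j+1}$.
\ENDIF
\ENDFOR
\STATE Output $\Phi(\mu_s+z_0+\dots+z_J)$, computed to within $\delta/5$.
\end{algorithmic}
\end{algorithm}

The full algorithm starts from $g=\Phi(0)$ and $\delta=C^*$. It applies \textbf{Halve} to every current candidate and halves $\delta$, until $\delta<C^*/(Dn)$. It then lists the labelings $s=\sgn g$ of all candidates and returns the $\Phi(\mu_s)$ with the smallest objective. If $n<D$, it simply lists all labelings.

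\subsection{Triply Stochastic Gradients with Noisy Pseudo-Labels}
The guesses can also be made by noise. Fix subgradients $\psi'$ and $v'$, and put $u'=v'-\sgn$. The term $\sgn f_t(x)$ in $u'(f_t(x))$ is the pseudo-label that TSG gives to $x$. Algorithm \ref{alg:tsg} perturbs it with noise concentrated near the current boundary, of amplitude
\[
\beta_t(r)=\frac{\sqrt{C^*D\eta_t}}{|r|+\eta_t},\qquad \eta_t=\frac{D}{\sqrt t}.
\]
Without the noise, this is the update of \cite{geng} with step size $1/t$ and $m$ features per step. As in \cite{dai,geng}, the function $h_t$ has the same coefficients as $f_t$ but uses the exact kernel.

\begin{algorithm}[h]
\caption{\textbf{Noisy TSG}}
\label{alg:tsg}
\begin{algorithmic}[1]
\STATE Set $f_1=h_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Independently draw a uniform labeled pair $(x^l,y)$, a point $x^u\sim P$, the features of $\hat k_t$, and $\xi_t\sim N(0,1)$.
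\STATE Set $a^l=-Cy\,\psi'(yf_t(x^l))$ and $a^u=-C^*u'(f_t(x^u))+\beta_t(f_t(x^u))\,\xi_t$.
\STATE Set $f_{t+1}=(1-\frac1t)f_t+\frac1t\big(a^l\hat k_t(x^l,\cdot)+a^u\hat k_t(x^u,\cdot)\big)$.
\STATE Set $h_{t+1}=(1-\frac1t)h_t+\frac1t\big(a^lk_{x^l}+a^uk_{x^u}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}
We first show that global minimizers have low density, and then that both algorithms find such minimizers. All proofs are in the Appendix.

\begin{assumption}\label{as:pos}
(Positive kernel) There is $\kappa_0>0$ such that $k(x,x')\ge\kappa_0$ for all $x,x'\in\cX$.
\end{assumption}
\begin{assumption}\label{as:rf}
(Bounded features and derivative) We have $|\phi_\omega(x)\phi_\omega(x')|\le\phi$, and $\psi$ is $1$-Lipschitz.
\end{assumption}
Assumption \ref{as:pos} holds for the Gaussian and Laplacian kernels on bounded sets. Any kernel with $k(x,x)\le1$ satisfies it, with $\kappa_0=1/2$, once a regularized bias term is added by passing to $(3+k)/4$. Assumption \ref{as:rf} is used only in Theorem \ref{thm:tsg}.

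\begin{theorem}\label{thm:density}
Under Assumption \ref{as:pos}, for all labeled data and every $P$, every global minimizer of \eqref{eq:R} has $D$-low density in each of the following cases.
\begin{enumerate}
\item[(a)] $\psi$ is smooth and $u$ is SSHG. Then $D=2\Lambda/\kappa_0^2$.
\item[(b)] $\psi$ is the hinge, $u$ is SHG or SSHG, and the kernel $2k(x,x')-k(x,x')^2$ is positive semidefinite. Then $D=61\Lambda^2/\kappa_0^2$.
\item[(c)] $\psi$ is the hinge, $u$ is SSHG, and $k(x,x')=\exp(-\sigma\|x-x'\|_2^2)$. Then $D=(2\Lambda/\kappa_0)^{O((n^l)^2)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (b) includes the Laplacian kernel $k=\exp(-\sigma\|x-x'\|_2)$ in every dimension. Its Fourier transform is a dimensional constant times $\sigma(\sigma^2+\|\omega\|_2^2)^{-(d+1)/2}$, and doubling $\sigma$ at most doubles this expression. The kernel $(1+k)/2$ then satisfies the same condition, with $\kappa_0=1/2$ on all of $\mathbb R^d$.
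\end{remark}

We count real arithmetic operations, and treat eigendecomposition and the convex problem $\Phi$ as polynomial-time subroutines.

\begin{theorem}\label{thm:exact}
Let $P$ be uniform on $n\ge2$ points. Repeated halving runs in time
\[
n^{O(D\log^3D)}\,\mathrm{poly}(n^l,d),
\]
and its list contains the labeling of every global minimizer with $D$-low density. In particular, it returns a global minimizer in every case of Theorem \ref{thm:density}.
\end{theorem}

\begin{remark}
For constant $\kappa_0$, the exponent is $\tilde O(\Lambda)$ in case (a) and $\tilde O(\Lambda^2)$ in case (b). The regularization thus takes over the role that the dimension plays in halfspace enumeration. Case (c) is polynomial when the number of labels is also fixed.
\end{remark}

\begin{remark}\label{rem:balance}
Many solvers add a balancing constraint $\int f\,dP=b$ with $|b|\le1$ \cite{zien,piccialli}. Repeated halving works unchanged with this constraint included in $G$. Case (a) then holds with $D=\mathrm{poly}(\Lambda/(\kappa_0|b|))$ if $b\ne0$. If $2k-k^2$ is also positive semidefinite, it holds for every $b$, with $D=\mathrm{poly}(\Lambda/(\kappa_0\varrho))$, for minimizers that satisfy $\int (f^*)^2dP\ge\varrho\in(0,1]$.
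\end{remark}

Let $\nu^l$ give mass $C/n^l$ to each labeled point, and let $\rho=(\nu^l+\nu)/(C+C^*)$.

\begin{theorem}\label{thm:tsg}
There is an absolute constant $c$ with the following property. Let Assumption \ref{as:rf} hold, let $P$ be arbitrary, and let $f^*$ be a global minimizer with $D$-low density. Run Algorithm \ref{alg:tsg} for $T\ge2$ steps with $m=\lceil\phi^2T\rceil$. With probability at least $T^{-cD^2}$,
\begin{equation}\label{eq:success}
\|h_{T+1}-f^*\|\le\frac{cD}{\sqrt T}\qquad\text{and}\qquad\|f_{T+1}-h_{T+1}\|_{L^2(\rho)}\le\frac{cD}{T}.
\end{equation}
Consequently, for constant $\phi$ and $0<\epsilon\le1/2$, independent restarts find $h\in\cH$ with $R(h)\le R^*+\epsilon$ with probability at least $0.9$. They use $n^l(D/\epsilon)^{O(D^2)}$ samples, kernel evaluations and feature evaluations.
\end{theorem}

\begin{remark}
Every run starts at zero, and the objective need not be smooth. The proof imagines a helper who biases the noise so as to correct the wrong pseudo-labels. The helped run behaves like stochastic gradient descent on a strongly convex problem. By low density, the help at step $t$ costs only $O(D^2/t)$ in relative entropy. The total cost is $O(D^2\log T)$, so an unaided run does as well with probability $T^{-O(D^2)}$.
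\end{remark}

\section{Hardness and Analysis}
We now examine how far these guarantees can be improved.

\subsection{Dependence on the Regularization}
\begin{theorem}\label{thm:eth}
Let $\psi$ be the squared hinge, let $u$ be SSHG, and let $k(x,x')=\frac34+\ip{x}{x'}$ on the ball of radius $\frac12$. Under the exponential time hypothesis (ETH), no algorithm computes $R^*$ to within $\epsilon$ in time $F(\Lambda)(n/\epsilon)^{o(\Lambda)}$, for any computable $F$. This holds even if $n^l=2$, $C^*\le1$ and $d\le n$.
\end{theorem}
These instances belong to case (a) with $\kappa_0=1/2$. The optimal exponent in that case is therefore $\tilde\Theta(\Lambda)$.

\subsection{Dependence on the Kernel}
Assumption \ref{as:pos} cannot be dropped, even in case (a). Take $C=0$, $C^*=1$ and a Gram matrix $K$. By \eqref{eq:near}, minimizers satisfy $|f|\le1$. Minimizing the resulting quadratic for each labeling gives
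\[
R^*=\frac12-\frac1{2n^2}\max_{s\in\{\pm1\}^n}s^\top K(I+K/n)^{-1}s.
\]
Given the adjacency matrix $A$ of a graph, choose $K$ so that $K(I+K/n)^{-1}=(I-A/n)/4$. Then $0\preceq K\preceq I$, and $R^*$ determines the maximum cut.

With hinge losses, positivity alone is not enough. The next result uses the kernel and the losses from the experiments of \cite{geng}.

\begin{theorem}\label{thm:gauss}
Let $\psi$ be the hinge, let $u$ be SHG, and fix $C=80$, $C^*=1$ and $k(x,x')=\exp(-\frac12\|x-x'\|_2^2)$. It is NP-hard to compute $R^*$ to within $n^{-3}$, even if all data lie in a ball of radius $3$. The dimension and the number of labels are part of the input.
\end{theorem}
With the Laplacian kernel, the same problem is polynomial by Theorems \ref{thm:density}(b) and \ref{thm:exact}. The difference is that the Laplacian space is closed under products. This lets us move the points with $f\approx0$ while leaving those with $f=\pm1$ in place.

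\section{Conclusion}
For broad classes of kernels and losses, low-density separation follows from optimality, and it makes \SVM{} globally solvable in polynomial time at fixed regularization. For squared hinge losses we determined the exponent up to logarithmic factors. The same property gives a global guarantee for triply stochastic gradients with noisy pseudo-labels. We leave open the optimal exponent for the Laplacian kernel with hinge losses, and the complexity of the Gaussian kernel with hinge losses on bounded data in fixed dimension.

\appendix

\section{Proof of Theorem \ref{thm:density}}
Fix a global minimizer $f$ and a point $x_0\in\cX$. We first give the stability argument.

\begin{lemma}\label{lem:stab}
Let $q\in\cH$ satisfy $|q(x)|\ge a>0$ whenever $|f(x)|\le\delta_0$. Suppose that
\[
G(f+tq)+G(f-tq)-2G(f)\le Lt^2\qquad\text{for }0<t\le t_0 .
\]
Then $f$ has $D$-low density with $D=\max\{2L/a^2,\;C^*/\delta_0,\;2C^*/(at_0)\}$.
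\end{lemma}
\textbf{Proof.} We use the identity $|r+z|+|r-z|-2|r|=2(|z|-|r|)_+$. By optimality,
\[
0\le R(f+tq)+R(f-tq)-2R(f)\le Lt^2-2\int(t|q|-|f|)_+\,d\nu .
\]
If $\delta\le\min\{\delta_0,at_0/2\}$, take $t=2\delta/a$. The integrand is at least $\delta$ on $\{|f|\le\delta\}$, so this set has mass at most $2L\delta/a^2$. For larger $\delta$, use $\nu(\cX)=C^*$. \done

\paragraph{Case (a).}
Both $\psi'$ and $v'$ are $1$-Lipschitz, so every $q$ admits $L=\Lambda\|q\|^2$ and $t_0=\infty$. Take $q=k_{x_0}$, $a=\kappa_0$ and $\delta_0=\infty$.

\paragraph{Case (b).}
We use Aronszajn's product and inclusion theorems \cite{aronszajn}. A product $gh$ of elements of $\cH$ has norm at most $\|g\|\|h\|$ in the space of the kernel $k^2$. Since $2k-k^2$ is positive semidefinite, that space embeds in $\cH$ with norm at most $\sqrt2$. Thus $\|gh\|\le\sqrt2\|g\|\|h\|$. Take
\[
q=k_{x_0}\cdot(1-f^2).
\]
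Since $\|f\|^2\le2R(0)\le2(\Lambda-1)$, we have $\|q\|\le1+2\|f\|^2\le4\Lambda$ and $1+|f(x)|\le2\Lambda$.

For $t\le t_0=1/(2\Lambda)$ it follows that $t|q(x)|\le\big|1-|f(x)|\big|$. So the three values $f(x)$ and $f(x)\pm tq(x)$ lie in a single one of the intervals $(-\infty,-1]$, $[-1,1]$, $[1,\infty)$. The hinge is affine on each interval. So is $v$, except for SSHG on $[-1,1]$, where its second difference is $t^2q(x)^2\le t^2$. Hence $L=17\Lambda^2$ is admissible. Apply Lemma \ref{lem:stab} with $\delta_0=1/2$ and $a=3\kappa_0/4$.

\paragraph{Case (c).}
Translate so that $x_0=0$. Then $\sigma\|x\|_2^2\le\ln(1/\kappa_0)$ on $\cX$. Let $I$ be the set of labeled indices with $|f(x_j)|\ge1/2$, and let $p=|I|$. Put
\[
q_j=k_{x_j}-\frac{f}{f(x_j)}\quad(j\in I),\qquad q=k_{x_0}\prod_{j\in I}\frac{q_j}{k_{x_0}} .
\]
By \eqref{eq:kkt}, each $q_j$ is an integral of $k_z$, $z\in\cX$, against a signed measure of total variation at most $2\Lambda$. For points $z_j\in\cX$ with sum $z$, expanding the squares gives
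\[
k_{x_0}\prod_{j\in I}\frac{k_{z_j}}{k_{x_0}}=\exp\Big(\sigma\|z\|_2^2-\sigma\sum_j\|z_j\|_2^2\Big)\,k_z .
\]
The restriction of $k_z$ to $\cX$ has norm at most $1$ for every $z\in\mathbb R^d$. Hence $\|q\|\le A:=(2\Lambda)^p\kappa_0^{-p^2}$.

The function $q$ vanishes at the labeled points in $I$. For $t\le t_0=1/(2A)$, the values $f\pm tq$ at the other labeled points stay in $[-1,1]$. So the hinge terms have zero second difference, and $L=\Lambda A^2$ is admissible. Where $|f|\le\delta_0=\kappa_0/4$, each $q_j$ is at least $\kappa_0/2$. Apply Lemma \ref{lem:stab} with $a=\kappa_0(\kappa_0/2)^p$. \done

\paragraph{Proof of Remark \ref{rem:balance}.}
Appendix \ref{app:exact} uses only \eqref{eq:fixed} and the Lipschitz property of $\Phi$, and both persist under an affine constraint. Lemma \ref{lem:stab} applies whenever $\int q\,dP=0$.

Put $\bar k=\int k_{x_0}dP\in[\kappa_0,1]$. A smooth $\psi\ge0$ with $\psi(0)\le1$ satisfies $\psi(r)\le3\max\{1,r^2\}$. Comparing $f$ with the feasible function $bk_{x_0}/\bar k$ gives $\|f\|^2\le6\Lambda/\kappa_0^2$. For the first claim take $q=k_{x_0}-\bar kf/b$ and $\delta_0=\kappa_0|b|/2$. For the second take $q=k_{x_0}-\bar kf^2/\int f^2dP$ and $\delta_0=\sqrt{\kappa_0\varrho/2}$. In both cases $\int q\,dP=0$, $a=\kappa_0/2$, $t_0=\infty$, and $L=\Lambda\|q\|^2$ is polynomially bounded as claimed. \done

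\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Fix a global minimizer $f^*$ with $D$-low density.

\begin{lemma}\label{lem:halve}
Algorithm \ref{alg:halve} has $2^{O(D\log^3D)}$ branches. If $\|g-f^*\|\le\delta$, one of its outputs is within $\delta/2$ of $f^*$.
\end{lemma}
\textbf{Proof.} The operator in line 5 has trace at most $\nu(U_j)\le4D\delta_j$. Hence $\dim V_j\le4D/\tau=O(D\log D)$. Using a cubic grid, each of the $2J+1$ nets has at most $(O(D/\tau))^{\dim V_j}$ points. This gives the bound on the number of branches.

Let $\Delta=f^*-g$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. We follow a branch with $\|d_j-\Pi_j\Delta\|\le\delta_j/4$ for all $j<J$. By the definition of $V_j$,
\begin{equation}\label{eq:tail}
\int_{U_j}w^2\,d\nu\le\tau\delta_j\|w\|^2\qquad\text{for all }w\perp V_j .
\end{equation}

\emph{The branch is not discarded.} Outside $U_0$ the labels $s$ are correct, and $\nu(U_0)\le\nu\{|f^*|\le2\delta\}\le2D\delta$. For $j<J$ put
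\[
B_j=\{x\in U_j:|(\Pi_j^\perp\Delta)(x)|>\delta_j/4\}.
\]
By \eqref{eq:tail} and $4^j\le D$,
\begin{equation}\label{eq:bad}
\nu(B_j)\le16\tau\delta^2/\delta_j\le16\tau D\delta_j .
\end{equation}
On $U_j\setminus B_j$ we have $|g+d_j-f^*|\le\delta_{j+1}$. So the labels assigned in round $j$ are correct outside $B_j$, and $U_{j+1}\subseteq B_j\cup\{|f^*|\le\delta_j\}$. It follows that $\nu(U_{j+1})\le(1+16\tau)D\delta_j\le4D\delta_{j+1}$.

\emph{The output is accurate.} Put $U_{J+1}=\emptyset$. Then
\[
\mu_{s^*}-\mu_s=\sum_{j=0}^Jr_j,\qquad r_j=\int_{U_j\setminus U_{j+1}}(s^*-s)k_x\,d\nu .
\]
Since $\|r_j\|\le2\nu(U_j)\le8D\delta$, we can also require $\|z_j-\Pi_jr_j\|\le\tau\delta$ for all $j$.

To bound $\Pi_j^\perp r_j$, pair it with a unit vector orthogonal to $V_j$, and use Cauchy--Schwarz and \eqref{eq:tail}. For $j<J$, the first bound in \eqref{eq:bad} gives
\[
\|\Pi_j^\perp r_j\|\le\sqrt{4\nu(B_j)\,\tau\delta_j}\le8\tau\delta .
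\]
For $j=J$ we have $s=0$ on $U_J$ and $D\delta_J^2\le\delta^2$, so
\[
\|\Pi_J^\perp r_J\|\le\sqrt{\nu(U_J)\,\tau\delta_J}\le2\sqrt\tau\,\delta .
\]
Therefore $\|\mu_s+\sum_jz_j-\mu_{s^*}\|\le(9J+1)\tau\delta+2\sqrt\tau\,\delta\le0.3\delta$. By \eqref{eq:fixed} and the Lipschitz property of $\Phi$, the output is within $0.3\delta+0.2\delta$ of $f^*$. \done

\medskip
Initially $\|\Phi(0)-f^*\|\le\|\mu_{s^*}\|\le C^*$. After $\lfloor\log_2(Dn)\rfloor+1$ applications of Lemma \ref{lem:halve}, some candidate satisfies $\|g-f^*\|<C^*/(Dn)$. Each point of $\mathcal U$ has mass at least $C^*/n$, so low density gives $|f^*(x)|\ge C^*/(Dn)$ on $\mathcal U$. Thus $\sgn g=s^*$ on $\mathcal U$, and \eqref{eq:fixed} recovers $f^*$.

The total number of branches is $(2Dn)^{O(D\log^3D)}$. This is $n^{O(D\log^3D)}$ when $n\ge D$. When $n<D$, the list has $2^n\le2^D$ entries. \done

\section{Proof of Theorem \ref{thm:tsg}}
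Below, $c_1,c_2,K$ are absolute constants. Put $e_t=f_t-h_t$. In the Hilbert space $\cH\oplus L^2(\rho)$ define
\[
W_t=\frac tD\big(h_{t+1}-f^*,\ \sqrt T\,e_{t+1}\big),\qquad W_0=0,\qquad X_t=1+\frac{\|W_{t-1}\|}{\sqrt t}.
\]
Fix $t\le T$ and write $\eta=\eta_t$ and $X=X_t$. Since $C+C^*\le D$,
\begin{equation}\label{eq:state}
\|h_t-f^*\|\le2\eta X,\qquad \int|e_t|\,d(\nu^l+\nu)\le\frac{2D\eta X}{\sqrt T}\le2\eta^2X .
\end{equation}
For $t\ge2$ this uses $t-1\ge t/2$. For $t=1$ it uses $e_1=0$ and $\|f^*\|\le C+C^*$, which follows from \eqref{eq:kkt}.

Define the set of large feature errors, and the set of wrong pseudo-labels outside it:
\[
B_t=\{x:|e_t(x)|>\eta X\},\qquad A_t=\{x\notin B_t:\sgn f_t(x)\ne s^*(x)\}.
\]
By \eqref{eq:state}, $\nu(B_t)\le2\eta$, and $|f_t-f^*|\le3\eta X$ outside $B_t$. On $A_t$ both $|f_t|$ and $|f^*|$ are therefore at most $3\eta X$. Low density gives $\nu(A_t)\le3D\eta X$.

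\paragraph{Change of measure.}
Let $\Pr$ be the law of the run. Let $\Q$ be the law obtained by giving $\xi_t$, conditionally on the past and on $x^u$, the mean
\[
\theta_t=\mathbf 1\{x^u\in A_t\}\,\frac{C^*\big(s^*(x^u)-\sgn f_t(x^u)\big)}{\beta_t(f_t(x^u))} .
\]
All expectations below are under $\Q$, and $\E_t$ conditions on the first $t-1$ steps.

\begin{lemma}\label{lem:moment}
For all $t\le T$, we have $\E\|W_t\|^4\le K^4t^2$.
\end{lemma}
\textbf{Proof.} The increment $Z=W_t-W_{t-1}$ is
\[
Z=\frac1D\Big(a^lk_{x^l}+a^uk_{x^u}-f^*,\ \ \sqrt T\big[a^l(\hat k_t-k)(x^l,\cdot)+a^u(\hat k_t-k)(x^u,\cdot)\big]\Big).
\]

\emph{Drift.} The second component has conditional mean zero, because the new features are independent of the points and the coefficients. Given $x^u\notin B_t$, the mean of $a^u$ is $C^*(s^*-v'(f_t))(x^u)$. Given $x^u\in B_t$, it differs from this by at most $2C^*$. By \eqref{eq:kkt}, $D$ times the first component of $\E_tZ$ equals
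\[
-\frac C{n^l}\sum_j\big(y_j\psi'(y_jf_t(x_j))-\lambda_j\big)k_{x_j}-\int\big(v'(f_t)-v^*\big)k_x\,d\nu+r,
\qquad\|r\|\le2\nu(B_t)\le4\eta .
\]
Take the inner product with $h_t-f^*$, whose value at $x$ is $(f_t-f^*)(x)-e_t(x)$. The terms with $f_t-f^*$ are nonpositive because subgradients are monotone. The terms with $e_t$ contribute at most $4\eta^2X$ by \eqref{eq:state}, and $r$ contributes at most $8\eta^2X$. Since $(t-1)/D^2\le\eta^{-2}$,
\begin{equation}\label{eq:drift}
\ip{W_{t-1}}{\E_tZ}\le12X .
\end{equation}

\emph{Noise.} The set $B_t\cup\{|f^*|\le6\eta X\}$ has $\nu$-mass at most $8D\eta X$. Outside it, $|f_t|\ge|f^*|/2$. For every $a>0$, low density gives
\[
\int_{|f^*|>a}\frac{d\nu}{(f^*)^2}\le\int_a^\infty\frac{2}{z^3}\,Dz\,dz=\frac{2D}a .
\]
Hence
\[
\int\beta_t(f_t)^2\,dP=D\eta\int\frac{d\nu}{(|f_t|+\eta)^2}\le D\eta\Big(\frac{8DX}{\eta}+\frac{8D}{6\eta X}\Big)\le10D^2X .
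\]
Also $\beta_t^2\le C^*\sqrt t\le D^2\sqrt t$, so $\int\beta_t(f_t)^4\,dP\le10D^4\sqrt t\,X$.

Now $|a^l|\le C$ and $|a^u|\le3C^*+\beta_t|\xi_t-\theta_t|$, where $\xi_t-\theta_t$ is an independent standard normal. By Hoeffding's inequality and the choice of $m$, the fourth moment of $\sqrt T(\hat k_t-k)(x,x')$ is at most $16$ for all $x,x'$. These bounds give
\begin{equation}\label{eq:noise}
\E_t\|Z\|^2\le c_1X,\qquad\E_t\|Z\|^4\le c_1\sqrt t\,X .
\end{equation}

\emph{Induction.} In any Hilbert space,
\[
\|W+Z\|^4\le\|W\|^4+4\|W\|^2\ip WZ+10\|W\|^2\|Z\|^2+2\|Z\|^4 .
\]
Using \eqref{eq:drift}, \eqref{eq:noise} and $\|W_{t-1}\|^2\le tX^2$, we obtain
$\E_t\|W_t\|^4\le\|W_{t-1}\|^4+c_2tX^3$.
Choose $K$ with $c_2(1+K)^3\le K^4$. If the lemma holds for $t-1$, then $\E X^3\le(1+K)^3$ by Minkowski's inequality. Thus $\E\|W_t\|^4\le K^4((t-1)^2+t)\le K^4t^2$. \done

\paragraph{Cost of the change of measure.}
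The bounds on $A_t$ give
\[
\frac12\E_t\theta_t^2=\frac2{D\eta}\int_{A_t}(|f_t|+\eta)^2\,d\nu\le\frac2{D\eta}\,(4\eta X)^2\,(3D\eta X)=\frac{96D^2X^3}t .
\]
By the chain rule for relative entropy and Lemma \ref{lem:moment},
\[
\mathrm{KL}(\Q\,\|\Pr)=\sum_{t\le T}\tfrac12\E\theta_t^2\le96(1+K)^3D^2(1+\ln T).
\]
The event $\mathcal E=\{\|W_T\|\le2K\sqrt T\}$ implies \eqref{eq:success} for $c\ge2K$, and $\Q(\mathcal E)\ge15/16$ by Markov's inequality. Data processing applied to the indicator of $\mathcal E$ gives
\[
\Q(\mathcal E)\ln\frac1{\Pr(\mathcal E)}\le\mathrm{KL}(\Q\,\|\Pr)+\ln2 .
\]
Hence $\Pr(\mathcal E)\ge T^{-cD^2}$ for a large enough absolute constant $c$.

\paragraph{Restarts.}
Both losses are $1$-Lipschitz and $\|f^*\|\le D$. So $R(h)-R^*\le2D\|h-f^*\|+\frac12\|h-f^*\|^2$. For a suitable $T=O(D^4/\epsilon^2)$, a successful run is therefore $\epsilon/2$-optimal. Among $\lceil3T^{cD^2}\rceil$ runs, one succeeds with probability at least $0.95$.

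For each output $h$, compute $R^l(h)$ from its kernel expansion and estimate $\int u(h)\,d\nu$ on fresh samples. Since $0\le u\le1$, Hoeffding's inequality shows that $O(D^4\epsilon^{-2}\log T)$ samples make all estimates accurate to $\epsilon/4$ with probability at least $0.95$. The output with the smallest estimated objective is then $\epsilon$-optimal. \done

\section{Proof of Theorem \ref{thm:eth}}
Under ETH, no algorithm decides whether an $N$-vertex graph has a $p$-clique in time $F(p)N^{o(p)}$, for any computable $F$ \cite{chen}. We may assume $2\le p\le N$. We build an instance with $\Lambda=\Theta(p)$ and $n,1/\epsilon\le N^{O(1)}$. At first the unlabeled points carry arbitrary weights.

Work in $\mathbb R^{2p}$, viewed as $p$ orthogonal planes. Functions have the form $f(x)=b+\ip wx$ with $w=(w_1,\dots,w_p)$ and $\|f\|^2=\frac43b^2+\|w\|_2^2$. Place two labeled points with opposite labels at the origin, and set $C=20p$. Then $f^l=0$. We will have $C^*\le1$, so by \eqref{eq:near} it suffices to consider $\|f\|\le1$. On this ball, $u(r)=\frac12-|r|+\frac12r^2$ at every point.

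\paragraph{Choosing vertices.}
In each plane place a centered regular $2N$-gon of radius $\frac12$. Give each of its vertices weight $\alpha=1/(4Np)$. Let $R_0$ be the resulting objective and $R_0^*$ its minimum. Up to a constant, $R_0(f)=\min_sQ_s(f)=Q_{\sgn f}(f)$, where
\[
Q_s(f)=\frac{\lambda_0}2b^2+\frac\lambda2\|w\|_2^2-\alpha\sum_xs(x)f(x),\qquad\lambda_0=C+\frac{11}6,\quad\lambda=1+\frac1{16p}.
\]
For $s=\sgn f$, the positive vertices in plane $j$ form an arc, of length $N+m_j$ say. In this plane $\sum s(x)=2m_j$, and
\[
\Big\|\sum s(x)x\Big\|_2^2=\frac{\cos^2(\pi m_j/2N)}{\sin^2(\pi/2N)}\le\frac1{\sin^2(\pi/2N)}-\frac{4m_j^2}{\pi^2}.
\]
Since $(\sum_j m_j)^2\le p\sum_j m_j^2$, the minimum of $Q_s$ exceeds its value for $m_1=\dots=m_p=0$ by at least
\[
2\alpha^2\Big(\frac1{\pi^2\lambda}-\frac p{\lambda_0}\Big)\sum_jm_j^2\ge\frac{\alpha^2}{20}\sum_jm_j^2 .
\]
When all $m_j$ vanish, the minimizer of $Q_s$ has $b=0$, and each $w_j$ is one of $2N$ equally spaced vectors of a common length $r_0\in[1/(7p),1/(4p)]$. Call these $(2N)^p$ functions \emph{corners}. They all attain $R_0^*$. By strong convexity of $Q_s$, every $f$ in the unit ball satisfies
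\begin{equation}\label{eq:growth}
R_0(f)\ge R_0^*+\frac{\alpha^2}{20}\qquad\text{or}\qquad R_0(f)\ge R_0^*+\frac12\|f-f'\|^2\ \text{ for some corner }f'.
\end{equation}
Identify the $N$ antipodal pairs of values of $w_j$ with the vertices of the graph. A corner then selects $p$ vertices. Call a pair of planes \emph{bad} if its two selected vertices are equal or non-adjacent.

\paragraph{Testing edges.}
Fix a pair of planes $j<j'$. Let $Y\subset\mathbb R^4$ be the set of $4N^2$ possible values of $(w_j,w_{j'})$ at corners, and fix $y\in Y$. Each $y'\in Y\setminus\{\pm y\}$ has a component of length at least $r_0/N$ orthogonal to $y$. A random vector of length $\frac14$ in the three-dimensional space $y^\perp$ has inner product at least $r_0/(32N^3)$ in absolute value with all these $y'$, with probability at least $\frac12$. So a grid search finds, in polynomial time, a vector $x_y\perp y$ with $\|x_y\|_2\le\frac14$ and
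\[
|\ip{x_y}{y'}|\ge\eta:=r_0/(64N^3)\qquad\text{for all }y'\in Y\setminus\{\pm y\}.
\]
The formula for $u$ now gives, for every $y'\in Y$,
\[
\frac{2u(\ip{x_y}{y'})-u(\ip{x_y+\eta y}{y'})-u(\ip{x_y-\eta y}{y'})}{2\eta\|y\|_2^2}
=\mathbf 1\{y'=\pm y\}-\frac{\eta\ip y{y'}^2}{2\|y\|_2^2}.
\]
Sum this over all pairs of planes and all $y$ that make the pair bad. The result is a signed combination of terms $u(f(x))$. At each corner it equals twice the number of bad pairs, up to an error of at most $N^2p^2\eta\le\frac14$.

Rotating the planes by multiples of $\pi/N$ permutes the corners transitively. Hence the sum of $u(f(x))$ over the orbit of one of our points is the same at all corners. Each orbit has at most $4N^2$ points. Adding multiples of these sums makes all coefficients nonnegative. We obtain $\Psi(f)=\sum_ic_iu(f(x_i))$ with $c_i\ge0$ and $\sum_i c_i\le S$, where $1\le S\le N^{O(1)}$. At each corner, $\Psi$ is within $\frac14$ of $\Psi_0+2\,\#\{\text{bad pairs}\}$, for a computable constant $\Psi_0$.

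\paragraph{Combining the two parts.}
Add the points $x_i$ with weights $\theta c_i$, where $\theta=\alpha^2/(20S^2)$. Then $C^*\le\frac12+\theta S\le1$ and $R=R_0+\theta\Psi$. The function $\Psi$ is $S$-Lipschitz and takes values in $[0,S]$. By \eqref{eq:growth},
\[
\theta\min_{\text{corners}}\Psi-\frac{\theta^2S^2}2\le R^*-R_0^*\le\theta\min_{\text{corners}}\Psi .
\]
So $(R^*-R_0^*)/\theta-\Psi_0$ is at most $\frac14$ if the graph has a $p$-clique, and at least $\frac32$ otherwise.

Finally, round the coordinates towards zero to $O(\log N)$ bits. Round the weights down to multiples of a common number $N^{-O(1)}$, and realize them by repeating points. This changes $R$ by at most $\theta/10$ on the unit ball, which still contains the minimizers. Accuracy $\epsilon=\theta/10$ therefore decides the clique problem. \done

\section{Proof of Theorem \ref{thm:gauss}}
We reduce from Max-Cut on $N$ vertices, with $N$ large. The labeled points will hold the decision function almost fixed at the origin, which blocks the shift used in Lemma \ref{lem:stab}.

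Write points as $x=(c,z)$ with $c\in\mathbb R$. Put $K_c=k_{(c,0)}$ and $\zeta(z)=\exp(-\frac12\|z\|_2^2)$. Then $k_x=\zeta(z)K_c+\chi_x$, where $\chi_x$ is orthogonal to every $K_{c'}$, and
\begin{equation}\label{eq:chi}
\ip{\chi_x}{\chi_{x'}}=\ip{K_c}{K_{c'}}\,\zeta(z)\zeta(z')\,\big(\mathrm e^{\ip z{z'}}-1\big).
\end{equation}

\paragraph{Labeled points.}
Let $m=\lceil\ln N\rceil$, $L=N^{12}$ and $c_j=1+j/m$ for $1\le j\le m$. The function
\[
g(c)=\frac5m\sum_j\ip{K_{c_j}-K_{-c_j}}{K_c}
\]
is odd and takes values in $[2.3,5]$ on $[1,2]$. By the intermediate value theorem there is $\zeta_j\in[\frac16,\frac12]$ with
\[
\zeta_jg(c_j)+\frac{5(1-\zeta_j^2)}{mL\zeta_j}=1 .
\]
For each $j$ and each $y=\pm1$, take $L$ points $(yc_j,z)$ with label $y$ and $\zeta(z)=\zeta_j$. Choose all $2mL$ vectors $z$ mutually orthogonal. These points have norm below $3$.

Give each point $x_i$ in group $j$ the multiplier $\alpha_i=5/(mL\zeta_j)$. Then $\alpha_i\in[10,30]/(mL)$, while $C/n^l=40/(mL)$. By \eqref{eq:chi}, the function $\sum_i\alpha_iy_ik_{x_i}$ has margin exactly $1$ at every labeled point. It therefore satisfies the SVM optimality conditions and equals $f^l$. Moreover $\|f^l\|^2=\sum_i\alpha_i$ and $\ip{f^l}{K_0}=0$.

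\begin{lemma}\label{lem:pin}
Let $V(\tau)=\min_f\{R^l(f)-\tau\ip f{K_0}\}$. For $|\tau|\le N^{-4}$, we have $0\le V(0)-V(\tau)\le19\tau^2N^{-6}$.
\end{lemma}
\textbf{Proof.} Taking $f=f^l$ gives $V(\tau)\le V(0)$. For the other bound, let $b_j$ be the Lagrange weights that extrapolate from $c_1,\dots,c_m$ to $0$. Then
\[
\sum_j|b_j|\le\sum_j\frac{(2m)^{m-1}}{(j-1)!\,(m-j)!}\le(4\mathrm e)^m\le N^3 .
\]
The $m$-th derivative of $c\mapsto K_c$ has squared norm $(2m-1)!!\le2^mm!$. Apply the interpolation remainder formula to $\ip f{K_c}$ for unit vectors $f$. This gives
\[
\Big\|K_0-\sum_jb_jK_{c_j}\Big\|\le\frac{2^m\sqrt{2^mm!}}{m!}\le N^{-3}.
\]
Set $a_i=b_j/(L\zeta_j)$ at the positive points of group $j$, and $a_i=0$ at the negative points. The residual $r=K_0-\sum_ia_ik_{x_i}$ satisfies $\|r\|^2\le N^{-6}+36N^6/L=37N^{-6}$.

Since $|\tau a_i|\le6/(NL)\le10/(mL)$, the numbers $\alpha_i'=\alpha_i-\tau y_ia_i$ lie in $[0,C/n^l]$. Bound each weighted hinge term below by $\alpha_i'(1-y_if(x_i))$ and minimize over $f$. We get
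\[
V(\tau)\ge\sum_i\alpha_i'-\frac12\|f^l+\tau r\|^2=V(0)-\frac{\tau^2}2\|r\|^2 ,
\]
where the equality uses $\ip{f^l}r=-\sum_ia_iy_i$ and $V(0)=\frac12\sum_i\alpha_i$. \done

\paragraph{Unlabeled points.}
Take $n=N^5$ points. For each vertex $i$ of the graph include $\tilde x_i=(0,z_i)$, where the $z_i$ are unit vectors orthogonal to those used for the labeled points. Choose $\ip{z_i}{z_{i'}}=-1/N$ for edges and $0$ for other pairs. This is possible because the Gram matrix is diagonally dominant. Place the remaining $n-N$ points at $(1,0)$.

We have $f^l(\tilde x_i)=0$ and $f^l(1,0)\ge2.3$. So on the ball $\|f-f^l\|\le1$,
\[
R(f)=R^l(f)+\frac1n\sum_i\big(1-|f(\tilde x_i)|\big).
\]
By \eqref{eq:near}, this ball contains the global minimizers. By strong convexity, it also contains the minimizer of $R^l(f)-\frac1n\sum_is_if(\tilde x_i)$ for every $s\in\{\pm1\}^N$. The functions $\chi_{\tilde x_i}$ are orthogonal to $K_0$ and to all labeled kernel functions. Hence
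\[
R^*=\frac Nn+\min_s\Big\{V(\tau_s)-\frac1{2n^2}\Big\|\sum_is_i\chi_{\tilde x_i}\Big\|^2\Big\},\qquad\tau_s=\frac{\mathrm e^{-1/2}}n\sum_is_i .
\]
By \eqref{eq:chi}, the squared norm is a known constant plus $4\mathrm e^{-1}(1-\mathrm e^{-1/N})$ times the size of the cut $s$. Each cut edge thus lowers the objective by at least $N^{-11}/2$. Since $|\tau_s|\le N^{-4}$, Lemma \ref{lem:pin} shows that $V(\tau_s)$ is within $19N^{-14}$ of the known value $V(0)$. So $R^*$, known to within $n^{-3}=N^{-15}$, determines the maximum cut.

Finally, $\|k_x-k_{x'}\|\le\|x-x'\|_2$, and minimizers have norm at most $81$ by \eqref{eq:kkt}. Rounding all coordinates to $O(\log N)$ bits therefore changes $R^*$ by at most $N^{-15}$, and the reduction runs in polynomial time. \done

\end{document}
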